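# Moments and Sharp Root-Mean-Square Error of the Bayesian MMSE Estimator of Classification Error in the Gaussian Model with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

When data are scarce, one sample must supply both a classifier and an estimate of its error. Zollanvari and Dougherty found the double-asymptotic moments of the Bayesian minimum mean-square-error (MMSE) error estimator for linear discriminant analysis (LDA) with known covariance. They deduced that its unconditional root-mean-square (RMS) error tends to zero, and left unknown covariance as an open problem. We solve this problem under the normal-inverse-Wishart prior. We obtain the conditional and unconditional first, second and cross moments for a family of discriminants containing theirs, ordinary LDA and regularized LDA. We then find the exact rate and constant of the unconditional RMS, together with a normal limit law. Finally, we prove a finite-sample RMS bound for every classifier, linear or not, in every dimension, and show that it is asymptotically the exact worst case. For balanced classes it gives $\mathrm{RMS}\le[2\pi(n-4)]^{-1/2}$ under every proper normal-inverse-Wishart prior.

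## 1. Introduction

A designed classifier is of little use unless its error $\varepsilon$ is known with some accuracy. The usual measure of accuracy for an estimate $\hat\varepsilon$ is

$$
\mathrm{RMS}[\hat\varepsilon]=\sqrt{\mathrm{MSE}[\hat\varepsilon]},\qquad \mathrm{MSE}[\hat\varepsilon]=E[\hat\varepsilon^2]-2E[\hat\varepsilon\varepsilon]+E[\varepsilon^2],
$$

which depends on the joint behavior of the true and estimated errors.

Double asymptotics, in which the dimension $p$ grows with the sample size $n$, were applied to the expected error of LDA by Deev and Raudys; see [1]. Limits of the true error of regularized LDA are given in [2, 3], and a consistent non-Bayesian estimator of that error in [4]. Asymptotic normality of the true error of the Euclidean distance rule is proved in [5]. Second-order moments of resubstitution and leave-one-out are studied in [6] for known covariance.

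Dalton and Dougherty [7] introduced the Bayesian MMSE estimator $\hat\varepsilon^B$, the posterior mean of $\varepsilon$. Its MSE may be conditioned on the sample $S_n$, conditioned on the parameter $\theta$, or averaged over both. Exact sample-conditioned expressions for linear classifiers in Gaussian models appear in [8, 9], and [8] proves consistency in fixed dimension.

The closest work is that of Zollanvari and Dougherty [10]. Their Theorems 1–6 give the limits of the conditional and unconditional moments of $\hat\varepsilon^B$. These theorems require a known covariance matrix, concern one classification rule, and give no rate for the RMS. We remove all three restrictions.

- Theorems 1 and 2 and Corollary 3 extend the six theorems to unknown covariance, and contain them as special cases.
- Theorem 4 gives the leading term of the unconditional MSE and the limit law of $\hat\varepsilon^B-\varepsilon$.
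- Theorem 5 gives a sharp, dimension-free, finite-sample bound for all classification rules.

We assume stratified sampling. For $i=0,1$, we observe $n_i\ge3$ independent points from $N(\boldsymbol\mu_i,\Sigma)$ in $\mathbb R^p$. The class probabilities $\alpha_0,\alpha_1\in(0,1)$ are known, while $\theta=(\boldsymbol\mu_0,\boldsymbol\mu_1,\Sigma)$ is unknown. Put $n=n_0+n_1$ and $N=n-2$. Let $\bar{\mathbf x}_i$ be the sample means and $\hat C$ the pooled sample covariance, with divisor $N$. Any classifier has error $\varepsilon=\alpha_0\varepsilon_0+\alpha_1\varepsilon_1$, where $\varepsilon_i$ is its error on class $i$.

Let $\Gamma\succ0$ be a prior guess for $\Sigma$, and fix $\lambda\in[0,1]$ and $c\in\mathbb R$. The LDA classifier assigns $\mathbf x$ to class 1 when $W(\mathbf x)\le c$, where

$$
W(\mathbf x)=\mathbf w^T\Big(\mathbf x-\frac{\bar{\mathbf x}_0+\bar{\mathbf x}_1}2\Big),\qquad 
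\mathbf w=\big[(1-\lambda)\hat C+\lambda\Gamma\big]^{-1}(\bar{\mathbf x}_0-\bar{\mathbf x}_1). \tag{1}
$$

For $\lambda=0$ this is Anderson's statistic with estimated covariance. For $\lambda=1$ and $\Gamma=\Sigma$ it is the statistic of [10]. Writing $\Phi$ and $\phi$ for the standard normal distribution function and density, we have

$$
\varepsilon_i=\Phi\left((-1)^i\frac{c-W(\boldsymbol\mu_i)}{\sqrt{\mathbf w^T\Sigma\mathbf w}}\right). \tag{2}
$$

## 2. Bayesian MMSE Error Estimator

We use the normal-inverse-Wishart prior

$$
\Sigma^{-1}\sim \mathrm{Wishart}_p\big(\kappa,(\kappa\Gamma)^{-1}\big),\qquad 
\boldsymbol\mu_i\mid\Sigma\sim N(\mathbf m_i,\Sigma/\nu_i)\ \text{ independently}, \tag{3}
$$

where $\kappa>p-1$ and $\nu_i>0$. We also allow $\kappa=\infty$, meaning $\Sigma=\Gamma$. This is the prior of [10]. Define

$$
\nu_i^*=n_i+\nu_i,\qquad \mathbf m_i^*=\frac{n_i\bar{\mathbf x}_i+\nu_i\mathbf m_i}{\nu_i^*},\qquad k=\kappa+n-p+1>n,
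$$

$$
\Gamma^*=\frac1k\Big[\kappa\Gamma+N\hat C+\sum_i\frac{n_i\nu_i}{\nu_i^*}(\bar{\mathbf x}_i-\mathbf m_i)(\bar{\mathbf x}_i-\mathbf m_i)^T\Big]. \tag{4}
$$

By conjugacy, the posterior is

$$
\Sigma^{-1}\sim \mathrm{Wishart}_p\big(\kappa+n,(k\Gamma^*)^{-1}\big),\qquad 
\boldsymbol\mu_i\mid\Sigma\sim N(\mathbf m_i^*,\Sigma/\nu_i^*)\ \text{ independently}. \tag{5}
$$

When $\kappa=\infty$, formulas are read as limits, so that $1/k=0$ and $\Gamma^*=\Gamma$.

The estimator is $\hat\varepsilon^B=\sum_i\alpha_i\hat\varepsilon_i^B$, where $\hat\varepsilon_i^B=E[\varepsilon_i\mid S_n]$. Thus $\mathrm{MSE}[\hat\varepsilon^B\mid S_n]=\mathrm{Var}(\varepsilon\mid S_n)$. The expectation of this quantity is the unconditional $\mathrm{MSE}_{\theta,S_n}[\hat\varepsilon^B]$.

Now let $W$ be any affine function determined by the sample, with gradient $\mathbf w\ne0$. Put

$$
t_i=(-1)^i\frac{c-W(\mathbf m_i^*)}{\sqrt{\mathbf w^T\Gamma^*\mathbf w}},\qquad R=\sqrt{\frac{\mathbf w^T\Gamma^*\mathbf w}{\mathbf w^T\Sigma\mathbf w}}.
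$$

Given $S_n$, we have $kR^2\sim\chi^2_k$ [11, Theorem 3.2.12]. Equations (2) and (5) therefore give

$$
\varepsilon_i=\Phi\big(t_iR+Z_i/\sqrt{\nu_i^*}\big), \tag{6}
$$

where $Z_0,Z_1$ are standard normal and $R,Z_0,Z_1,S_n$ are independent. Averaging recovers the known closed form [7, 9]

$$
\hat\varepsilon_i^B=\mathcal T_k\Big(t_i\sqrt{\nu_i^*/(\nu_i^*+1)}\Big), \tag{7}
$$

where $\mathcal T_k$ is Student's distribution function with $k$ degrees of freedom.

## 3. Bayesian-Kolmogorov Asymptotic Conditions

We add one ratio, $p/\kappa$, to the scheme of [10]. With $\alpha_i,c,\lambda$ fixed, let

$$
p,n_0,n_1\to\infty,\qquad \frac p{n_i}\to J_i<\infty,\qquad \frac{\nu_i}{n_i}\to\gamma_i<\infty,\qquad \frac p\kappa\to\omega\in[0,1]. \tag{8}
$$

Write $J=\lim p/n$ and $\boldsymbol\delta=\boldsymbol\mu_0-\boldsymbol\mu_1$.

**Conditional case (C).** The sequence $\theta$ is deterministic. We assume (8) and the following.

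- The eigenvalues of $\Sigma^{-1}\Gamma$ stay in a compact subset of $(0,\infty)$.
- The vectors $\Sigma^{-1/2}\boldsymbol\delta$ and $\Sigma^{-1/2}(\boldsymbol\mu_i-\mathbf m_i)$ have bounded length.
- The quantity $\boldsymbol\delta^T\Sigma^{-1}\boldsymbol\delta+p/n_0+p/n_1$ is bounded away from zero.
- If $\lambda=0$, then $J<1$.

**Unconditional case (U).** The parameter $\theta$ is drawn from (3). We assume (8) and the following.

- Both $\gamma_i$ are positive.
- $(\mathbf m_0-\mathbf m_1)^T\Gamma^{-1}(\mathbf m_0-\mathbf m_1)\to\Delta^2<\infty$, and $\Delta^2+J_0+J_1>0$.
- Either $\lambda>0$ and $\omega<1$, or $\lambda<1$ and $J<1$.

In both cases, regularized rules may have $p>n$.

## 4. First Moment of $\hat\varepsilon_i^B$

All theorems are proved in the Appendix.

### 4.1. Conditional Expectation

Let $s\in(0,1]$ be the unique solution of

$$
s+\frac{\xi}{N}\operatorname{tr}(\Sigma T)=1,\qquad\text{where }\ \xi=(1-\lambda)s,\quad T=(\xi\Sigma+\lambda\Gamma)^{-1}. \tag{9}
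$$

Put $\Omega=\boldsymbol\delta\boldsymbol\delta^T+(1/n_0+1/n_1)\Sigma$. The quantities describing the true error are

$$
G_i=(-1)^i\Big[\frac{\operatorname{tr}(\Omega T)}2-\frac{\operatorname{tr}(\Sigma T)}{n_i}\Big],\qquad 
D=\frac{\operatorname{tr}(\Omega T\Sigma T)}{1-\xi^2\operatorname{tr}[(\Sigma T)^2]/N}.
$$

Those describing the estimator are

$$
\begin{aligned}
L_i&=\boldsymbol\delta^TT(\boldsymbol\mu_i-\mathbf m_i)+(-1)^i\frac{\operatorname{tr}(\Sigma T)}{n_i},&
G_i^B&=(-1)^i\frac{\operatorname{tr}(\Omega T)}2-\frac{\nu_i}{\nu_i^*}L_i,\\
D^\Gamma&=\operatorname{tr}(\Omega T\Gamma T)+\frac{\xi^2}{N}\operatorname{tr}(\Sigma T\Gamma T)\,D,&
D^B&=\frac1k\Big[\kappa D^\Gamma+Ns^2D+\sum_i\frac{n_i\nu_i}{\nu_i^*}L_i^2\Big].
\end{aligned}
$$

**Theorem 1.** *Assume (C), use the classifier (1), and set*

$$
\bar\varepsilon_i^B=\Phi\Big((-1)^i\frac{c-G_i^B}{\sqrt{D^B}}\Big),\qquad 
\bar\varepsilon_i=\Phi\Big((-1)^i\frac{c-G_i}{\sqrt D}\Big).
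$$

*Given $\theta$, both $\hat\varepsilon_i^B-\bar\varepsilon_i^B$ and $\varepsilon_i-\bar\varepsilon_i$ tend to zero in $L^2$. In particular,*

$$
E_{S_n}[\hat\varepsilon^B\mid\theta]=\alpha_0\bar\varepsilon_0^B+\alpha_1\bar\varepsilon_1^B+o(1).
$$

The statement about the true error is of a known type [1–4]. The new part concerns the estimator. In general $D^B\ne D$, so uncertainty about $\Sigma$ is a second source of conditional bias.

If $\lambda=1$, $\kappa=\infty$ and $\Gamma=\Sigma$, then $T=\Sigma^{-1}$ and $D^B=D=\boldsymbol\delta^T\Sigma^{-1}\boldsymbol\delta+p/n_0+p/n_1$. This recovers Theorem 1 of [10].

### 4.2. Unconditional Expectation

Let $\langle g\rangle$ denote the integral of $g(v)$ against the Marchenko–Pastur law with mean 1 and ratio $\omega$. For $\omega=0$ this law is the point mass at 1. Let $\bar s\in(0,1]$ solve

$$
\bar s+J\bar\xi\langle f\rangle=1,\qquad\text{where }\ \bar\xi=(1-\lambda)\bar s,\quad f(v)=\frac1{\bar\xi+\lambda v}.
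$$

With $K=J_0+J_1+J_0/\gamma_0+J_1/\gamma_1$, define

$$
H_i=(-1)^i\Big[\frac{\Delta^2\langle vf\rangle+K\langle f\rangle}2-J_i\langle f\rangle\Big],\qquad 
F=\frac{\Delta^2\langle vf^2\rangle+K\langle f^2\rangle}{1-J\bar\xi^2\langle f^2\rangle},\qquad 
a_i=(-1)^i\frac{c-H_i}{\sqrt F}.
$$

**Theorem 2.** *Assume (U) and use the classifier (1). Then $\hat\varepsilon_i^B$ and $\varepsilon_i$ both converge in $L^2$ to $\Phi(a_i)$. In particular,*

$$
E_{\theta,S_n}[\hat\varepsilon^B]\to\alpha_0\Phi(a_0)+\alpha_1\Phi(a_1).
$$

Taking $\lambda=1$ and $\kappa=\infty$ gives Theorem 2 of [10]. For ordinary LDA, where $\lambda=0$, we have $f=1/(1-J)$ and

$$
a_i=\sqrt{1-J}\;\frac{(-1)^i(1-J)c+J_i-(\Delta^2+K)/2}{\sqrt{\Delta^2+K}}.
$$

## 5. Second Moments of $\hat\varepsilon_i^B$

### 5.1. Conditional and Unconditional Second and Cross Moments

Convergence in $L^2$ immediately gives the extensions of Theorems 3–6 of [10].

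**Corollary 3.** *For the classifier (1), under (C) and for $i,j=0,1$,*

$$
E_{S_n}[\hat\varepsilon_i^B\hat\varepsilon_j^B\mid\theta]=\bar\varepsilon_i^B\bar\varepsilon_j^B+o(1),\qquad 
E_{S_n}[\hat\varepsilon_i^B\varepsilon_j\mid\theta]=\bar\varepsilon_i^B\bar\varepsilon_j+o(1),
$$

$$
\mathrm{RMS}_{S_n}[\hat\varepsilon^B\mid\theta]=\Big|\sum_i\alpha_i(\bar\varepsilon_i^B-\bar\varepsilon_i)\Big|+o(1).
$$

*Under (U), the unconditional expectations of $\hat\varepsilon_i^B\hat\varepsilon_j^B$, $\hat\varepsilon_i^B\varepsilon_j$ and $\varepsilon_i\varepsilon_j$ all converge to $\Phi(a_i)\Phi(a_j)$.*

### 5.2. Exact Order of the Unconditional MSE

The unconditional limits cancel in the MSE. The next theorem identifies what remains. Put

$$
V(t_0,t_1)=\sum_i\frac{\alpha_i^2\phi(t_i)^2}{\nu_i^*}+\frac1{2k}\Big(\sum_i\alpha_it_i\phi(t_i)\Big)^2,\qquad 
h=\frac1{\nu_0^*}+\frac1{\nu_1^*}+\frac1k.
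$$

**Theorem 4.**

*(a) There is an absolute constant $C$ such that, for every dimension, prior (3), sample and linear classifier,*

$$
\big|\mathrm{MSE}[\hat\varepsilon^B\mid S_n]-V(t_0,t_1)\big|\le Ch^2.
$$

*(b) Under (U), the classifier (1) satisfies*

$$
\frac{\mathrm{MSE}_{\theta,S_n}[\hat\varepsilon^B]}{V(a_0,a_1)}\to1,\qquad 
\frac{\hat\varepsilon^B-\varepsilon}{\sqrt{V(a_0,a_1)}}\xrightarrow{D}N(0,1).
$$

The second term of $V$ is the cost of the unknown covariance. It vanishes in the model of [10].

### 5.3. The MSE for Arbitrary Classifiers

Nonlinear classifiers have no representation like (6), but their worst-case MSE can still be determined. Define

$$
B=\min\Big\{\frac{\alpha_0^2}{r_0}+\frac{\alpha_1^2}{r_1}:\ 0<r_i\le\nu_i^*,\ \ r_0+r_1\le k-4\Big\}. \tag{10}
$$

**Theorem 5.**

*(a) For every dimension, prior (3), sample and measurable classifier,*

$$
\mathrm{MSE}[\hat\varepsilon^B\mid S_n]\le\frac B{2\pi}\le\frac1{2\pi}\Big(\frac{\alpha_0^2}{n_0-2}+\frac{\alpha_1^2}{n_1-2}\Big).
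$$

*The same bounds hold for the unconditional MSE of every classification rule.*

*(b) If $\kappa\ge p+3+\nu_0+\nu_1$ and $p\ge2$, then for every sample,*

$$
\frac1{2\pi}\sum_i\frac{\alpha_i^2}{\nu_i^*+1}\le\sup_{\text{classifiers}}\mathrm{MSE}[\hat\varepsilon^B\mid S_n]\le\frac1{2\pi}\sum_i\frac{\alpha_i^2}{\nu_i^*}.
$$

*(c) Let $p,n\to\infty$, with $\nu_i^*/n$ and $k/n$ tending to positive finite limits. The supremum of $\mathrm{MSE}[\hat\varepsilon^B\mid S_n]$ over classifiers, samples and prior means $\mathbf m_0,\mathbf m_1$ equals $(1+o(1))B/(2\pi)$.*

Thus the unconditional RMS tends to zero whenever $n_0,n_1\to\infty$. No condition is needed on the growth of $p$, on the hyperparameters, or on how strongly the rule overfits.

The proof of (a) applies the Brascamp–Lieb inequality [12] in the natural parameters of the Gaussian family. That inequality has been used for exponential-family posteriors before, for example in [13]. The constant $1/(2\pi)$ comes from a first-moment inequality for the score, Lemma 7.

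## 6. Examination of the RMS and Sample Size

Take $\alpha_i=1/2$ and $n_i=n/2$. By Theorem 5(a), $\mathrm{RMS}\le\tau$ for every classification rule and every $p$ once

$$
n\ge4+\frac1{2\pi\tau^2}. \tag{11}
$$

If $\nu_i=\beta n_i$ and $\kappa\ge p+3+\nu_0+\nu_1$, which includes known covariance, it suffices that

$$
n\ge\frac1{2\pi(1+\beta)\tau^2}. \tag{12}
$$

**Table 1.** Even sample sizes for an unconditional RMS of at most $\tau$.

| $\tau$ | 0.025 | 0.02 | 0.015 | 0.01 | 0.005 |
|---|---|---|---|---|---|
| Guarantee (11) | 260 | 402 | 712 | 1596 | 6372 |
| Guarantee (12), $\beta=1$ | 128 | 200 | 354 | 796 | 3184 |
| Approximation in [10], $\beta=1$, $p=2$ | 108 | 172 | 308 | 694 | 2790 |

The values in the last row are somewhat too small to serve as guarantees. For standard normal $Z$, Cauchy–Schwarz and Gaussian integration by parts give

$$
\mathrm{Var}\,\Phi\Big(t+\frac Z{\sqrt\nu}\Big)\ge\Big(E\Big[Z\,\Phi\Big(t+\frac Z{\sqrt\nu}\Big)\Big]\Big)^2
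=\frac{\phi\big(t\sqrt{\nu/(\nu+1)}\big)^2}{\nu+1}\ge\frac{1-t^2}{2\pi(\nu+1)}. \tag{13}
$$

Consider the limiting configuration used for that row, with equal class probabilities: $\Sigma=I$ known, $\mathbf m_0=\mathbf m_1=0$, $\beta=1$ and $c=0$. Here $|t_i|\le|\bar{\mathbf x}_{1-i}|/2$, so $E[t_i^2]\le p/n$. By (6) and (13), the unconditional MSE is at least $(1-p/n)/[4\pi(n+1)]$. For $p=2$ and $n=108$, the RMS therefore exceeds $0.0267$.

## 7. Conclusion

The double-asymptotic moment theory of the Bayesian MMSE error estimator extends to unknown covariance. For LDA, the unconditional MSE has an explicit leading term. For arbitrary classifiers it obeys a dimension-free bound with an optimal constant.

These RMS guarantees average over the prior or the posterior. At a fixed $\theta$, the RMS is asymptotically the absolute bias in Corollary 3, which need not vanish. When that bias does vanish, we have not determined the rate of the conditional RMS.

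## Appendix

### Proof of Theorem 1

Write $X\approx Y$ when $X-Y\to0$ in probability. We begin with standard deterministic equivalents.

**Lemma 6.** *Let $N\hat C\sim\mathrm{Wishart}_p(N,I)$ with $p/N\to J$. Let $M,A\succeq0$ be deterministic with bounded norms. Assume either (i) $M\succeq c_0I$ for a fixed $c_0>0$, or (ii) $\lambda<1$ and $J<1$. Put*

$$
Q=[(1-\lambda)\hat C+M]^{-1},\qquad T=(\xi I+M)^{-1},\qquad \xi=(1-\lambda)s,
$$

*where $s+\xi\operatorname{tr}T/N=1$. Then $\|T\|$ and $1/s$ are bounded, $\|Q\|=O_P(1)$, and $1-\xi^2\operatorname{tr}(T^2)/N\ge s$. For deterministic $\Theta$ of bounded trace norm,*

$$
\operatorname{tr}(\Theta Q)\approx\operatorname{tr}(\Theta T),\qquad 
\operatorname{tr}(\Theta QAQ)\approx\operatorname{tr}(\Theta TAT)+\frac{\xi^2\operatorname{tr}(TAT)}{N-\xi^2\operatorname{tr}(T^2)}\operatorname{tr}(\Theta T^2). \tag{14}
$$

*Proof.* The function $s\mapsto s+\xi\operatorname{tr}T/N$ is less than 1 near $s=0$ and at least 1 at $s=1$. Its derivative is $1+(1-\lambda)\operatorname{tr}(MT^2)/N\ge1$, so the root exists and is unique. At the root this derivative equals $[1-\xi^2\operatorname{tr}(T^2)/N]/s$, which proves the stated inequality.

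In case (i), $\|T\|,\|Q\|\le1/c_0$ and $s\ge[1+p/(Nc_0)]^{-1}$. In case (ii), $s\ge1-p/N$ and $\|T\|\le1/\xi$, while the least eigenvalue of $\hat C$ tends to $(1-\sqrt J)^2$ [14]. This proves the remaining bounds.

Replace $M$ by $M+uA$, where $0\le u\le1$. Implicit differentiation at $u=0$ gives

$$
\xi'=\frac{\xi^2\operatorname{tr}(TAT)}{N-\xi^2\operatorname{tr}(T^2)}.
$$

The bounds above also show that $\xi''$ is uniformly bounded on $[0,1]$. Hence, in operator norm,

$$
Q-Q(u)=uQAQ+O_P(u^2),\qquad T-T(u)=u(TAT+\xi'T^2)+O(u^2). \tag{15}
$$

In case (i) with $J>0$, the first relation in (14) is a special case of Rubio and Mestre [15, Theorem 1]. If $J=0$, it follows from $\|\hat C-I\|\approx0$ and $s\to1$. In case (ii), apply case (i) to $M+uI$ and let $u\downarrow0$, using (15).

For the second relation, apply the first to $M$ and to $M+uA$, subtract, and divide by $u$. Let $n\to\infty$ and then $u\downarrow0$, again using (15). ∎

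The problem is invariant under linear changes of coordinates. We may therefore take $\Sigma=I$ and replace $\Gamma$ by $\Psi=\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$. Apply Lemma 6 with $M=\lambda\Psi$. Put $\mathbf e_i=\bar{\mathbf x}_i-\boldsymbol\mu_i$ and $\mathbf d=\boldsymbol\delta+\mathbf e_0-\mathbf e_1$, so that $\mathbf w=Q\mathbf d$.

The vectors $\mathbf e_i\sim N(0,I/n_i)$ are independent of each other and of $\hat C$. Let $Y$ be a symmetric matrix determined by $\hat C$, with $\|Y\|=O_P(1)$, and let $\mathbf b$ be deterministic and bounded. Given $\hat C$, the variance of $\mathbf b^TY\mathbf e_i$ is $O_P(1/n_i)$, and that of $\mathbf e_i^TY\mathbf e_j$ is $O_P(p/(n_in_j))$. Consequently,

$$
\mathbf d^TY\mathbf d\approx\operatorname{tr}(\Omega Y),\qquad 
\mathbf d^TY\mathbf e_i\approx(-1)^i\frac{\operatorname{tr}Y}{n_i},\qquad 
\mathbf d^TY\mathbf b\approx\boldsymbol\delta^TY\mathbf b.
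$$

The matrices $\Omega$, $I/n_i$ and $\mathbf b\boldsymbol\delta^T$ have bounded trace norm. Taking $Y=Q$, $Q^2$ and $Q\Psi Q$, and using (14), gives

$$
\mathbf w^T\mathbf d\approx\operatorname{tr}(\Omega T),\qquad \mathbf w^T\mathbf e_i\approx(-1)^i\frac{\operatorname{tr}T}{n_i},\qquad \mathbf w^T(\bar{\mathbf x}_i-\mathbf m_i)\approx L_i,
$$

$$
\mathbf w^T\mathbf w\approx D,\qquad \mathbf w^T\Psi\mathbf w\approx D^\Gamma.
$$

Since $W(\bar{\mathbf x}_i)=(-1)^i\mathbf w^T\mathbf d/2$ and $\mathbf m_i^*=\bar{\mathbf x}_i-(\nu_i/\nu_i^*)(\bar{\mathbf x}_i-\mathbf m_i)$, it follows that

$$
W(\boldsymbol\mu_i)\approx G_i,\qquad W(\mathbf m_i^*)\approx G_i^B.
$$

We next show that $\mathbf w^T\hat C\mathbf w\approx s^2D$. If $\lambda=1$, then $s=1$ and $\mathbf w$ is independent of $\hat C$, so this is immediate. If $\lambda<1$, the identity $\lambda T\Psi T=T-\xi T^2$ and (9) give $\lambda D^\Gamma=\operatorname{tr}(\Omega T)-\xi sD$. Therefore

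$$
(1-\lambda)\mathbf w^T\hat C\mathbf w=\mathbf w^T\mathbf d-\lambda\mathbf w^T\Psi\mathbf w\approx(1-\lambda)s^2D.
$$

The coefficients $\kappa/k$, $N/k$ and $n_i\nu_i/(k\nu_i^*)$ are bounded, so (4) yields $\mathbf w^T\Gamma^*\mathbf w\approx D^B$.

Under (C), $\operatorname{tr}\Omega$ and the eigenvalues of $T$ and $\Psi$ are bounded away from zero. Hence so are $D$ and $D^\Gamma$. So is $D^B$, because $k\le\kappa+N$ for $p\ge3$. Finally, $\mathcal T_k\to\Phi$ uniformly. Equations (2) and (7) now give both assertions in probability, and boundedness gives them in $L^2$. ∎

### Proof of Theorem 2

The random matrix $\Psi$ has the same eigenvalues as $\Psi'=\Gamma^{1/2}\Sigma^{-1}\Gamma^{1/2}$, and $\kappa\Psi'\sim\mathrm{Wishart}_p(\kappa,I)$. Its spectral distribution converges in probability to the Marchenko–Pastur law, and its extreme eigenvalues converge to $(1\pm\sqrt\omega)^2$ [14]. This includes noninteger $\kappa$, since the Bartlett factors for $\kappa$ and $\lceil\kappa\rceil$ can be coupled to differ by a diagonal matrix of norm $O_P(\sqrt{\log p})$.

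The left side of (9), evaluated at $\bar s$, tends to 1. Its slope is at least 1, so $s\approx\bar s$. Thus $\|T-f(\Psi)\|\approx0$ in whitened coordinates.

In these coordinates,

$$
\boldsymbol\delta=\tilde{\mathbf m}+(1/\nu_0+1/\nu_1)^{1/2}\mathbf z,\qquad \tilde{\mathbf m}=\Sigma^{-1/2}(\mathbf m_0-\mathbf m_1),
$$

where $\mathbf z$ is standard normal and independent of $\Sigma$. Put $\mathbf u=\Gamma^{-1/2}(\mathbf m_0-\mathbf m_1)$. For $g=1,f,f^2$,

$$
\tilde{\mathbf m}^Tg(\Psi)\tilde{\mathbf m}=\mathbf u^T\Psi'g(\Psi')\mathbf u\approx\Delta^2\langle vg\rangle.
$$

The last step uses orthogonal invariance. Given the eigenvalues, the quadratic form has mean $|\mathbf u|^2\operatorname{tr}[\Psi'g(\Psi')]/p$ and variance $O_P(1/p)$. Treating $\mathbf z$ as we treated $\mathbf e_i$ above, we obtain

$$
\operatorname{tr}(\Omega g(\Psi))\approx\Delta^2\langle vg\rangle+K\langle g\rangle.
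$$

Hence $G_i\approx H_i$ and $D\approx F>0$.

The part of the preceding proof concerning $\varepsilon_i$ used only the hypotheses of Lemma 6 and positive upper and lower bounds on $\operatorname{tr}\Omega$. Realize all the parameters on one probability space. By (U), every subsequence has a further subsequence along which these conditions and the above limits hold almost surely. Conditioning on the parameters and applying bounded convergence gives $\varepsilon_i\to\Phi(a_i)$ in $L^2$.

Conditional expectation is a contraction in $L^2$, so $\hat\varepsilon_i^B=E[\varepsilon_i\mid S_n]$ has the same limit. ∎

### Proof of Theorem 4

(a) Condition on $S_n$. By (6), $\varepsilon=g(\mathbf Y)$, where

$$
g(y,z_0,z_1)=\sum_i\alpha_i\Phi(t_ie^y+z_i),\qquad 
\mathbf Y=\big(\log R,\ Z_0/\sqrt{\nu_0^*},\ Z_1/\sqrt{\nu_1^*}\big).
$$

On functions of $u=t_ie^y+z_i$, differentiation in $y$ acts as $(u-z_i)\partial_u$. Polynomial multiples of $\phi$ are bounded. Thus all derivatives of $g$ of order at most three are bounded by $C(1+|z_0|+|z_1|)^3$, uniformly in $y,t_0,t_1$.

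The variable $\log R$ has mean $O(1/k)$. For $j\ge2$, its $j$th cumulant is $2^{-j}\psi^{(j-1)}(k/2)=O(k^{1-j})$, where $\psi$ is the digamma function. In particular, its variance is $1/(2k)+O(k^{-2})$. The coordinates of $\mathbf Y$ are independent. Hence their means are $O(h)$, all their mixed third moments are $O(h^2)$, and $E|\mathbf Y|^j=O(h^{j/2})$ for each fixed $j$.

Taylor's formula gives

$$
\varepsilon=g(0)+\ell(\mathbf Y)+q(\mathbf Y)+O_{L^2}(h^{3/2}), \tag{16}
$$

where $q$ is a quadratic form with bounded coefficients and

$$
\ell(\mathbf Y)=\sum_i\alpha_i\phi(t_i)\big(t_i\log R+Z_i/\sqrt{\nu_i^*}\big).
$$

The moment bounds show that $\mathrm{Var}\,\ell=V(t_0,t_1)+O(h^2)$. They also show that $\mathrm{Cov}(\ell,q)$, $\mathrm{Var}\,q$ and every variance or covariance involving the remainder are $O(h^2)$. All constants are absolute, which proves (a).

(b) Theorem 2 and (7) imply $t_i\approx a_i$. The functions $V/h$ are uniformly bounded and uniformly Lipschitz. Also, $V(a_0,a_1)/h$ is bounded away from zero, because $k>n$ and $\nu_i^*=O(n_i)$. Averaging (a) proves the first assertion.

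By (16), $\varepsilon-\hat\varepsilon^B=\ell(\mathbf Y)+O_{L^2}(h)$. Since $\mathbf Y$ is independent of $S_n$, replacing $t_i$ by $a_i$ in $\ell$ costs $o_{L^2}(\sqrt h)$. When $\kappa$ is finite, $\sqrt{2k}\log R$ is asymptotically standard normal and independent of $Z_0,Z_1$. When $\kappa=\infty$, $\log R=0$. The normal limit follows. ∎

### Proof of Theorem 5

Sharp moment comparisons within a single Gaussian chaos are given in [16], and we claim no novelty for that case of the next lemma. The score needed here mixes linear and quadratic terms, so we include a proof. It uses the classical steepest-descent contour, on which the transform is real and positive. Tang [17] used this device to obtain a sharp bound for sums of exponential variables.

**Lemma 7.** *If $X$ is a polynomial of degree at most two in a Gaussian vector and $E[X]=0$, then $E[X^+]\le\sqrt{\mathrm{Var}(X)/(2\pi)}$.*

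*Proof.* After diagonalization,

$$
X=\sigma g_0+\sum_j\big[\beta_j(g_j^2-1)+c_jg_j\big],\qquad\beta_j\ne0,
$$

with independent standard normal $g_j$. If the sum is empty, equality holds. Otherwise, by continuity and scaling, we may assume $\sigma>0$ and $\mathrm{Var}(X)=1$.

Let $I_j$ be the closed interval with endpoints $0$ and $2\beta_j$, and let $\mathcal I=\bigcup_jI_j$. Define a measure on $\mathcal I$ by

$$
\rho=\sigma^2\delta_0+\sum_j\big[c_j^2\delta_{2\beta_j}+|t|\mathbf 1_{I_j}(t)\,dt\big].
$$

Its total mass is $\mathrm{Var}(X)=1$. The cumulant generating function of $X$ is

$$
\mathcal K(z)=\frac{\sigma^2z^2}2+\sum_j\Big[\frac{c_j^2z^2}{2(1-2\beta_jz)}-\frac{\log(1-2\beta_jz)}2-\beta_jz\Big]=\frac{z^2}2\int\frac{\rho(dt)}{1-tz}.
$$

It is analytic near 0 and on the upper half-plane $\mathbb H$.

*Step 1: solutions of $\mathcal K(z)=-u^2/2$.* For $u>0$, $z\in\mathbb H$ and $y=1/z$, this equation reads

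$$
\int\frac{\rho(dt)}{y-t}=-u^2y.
$$

Its imaginary and real parts give

$$
\int\frac{\rho(dt)}{|y-t|^2}=u^2,\qquad 2\operatorname{Re}y=\frac1{u^2}\int\frac{t\,\rho(dt)}{|y-t|^2}. \tag{17}
$$

Since $\mathcal I$ is an interval containing 0, we conclude that

$$
|\operatorname{Im}y|\le1/u,\qquad\operatorname{Re}y\in\mathcal I. \tag{18}
$$

There is at most one solution, and it is simple. Indeed, two distinct solutions $y,y'$, or a multiple solution $y=y'$, would satisfy $\int\rho(dt)/[(y-t)(y'-t)]=u^2$. Together with (17), this gives

$$
\int\Big|\frac1{y-t}-\frac1{\overline{y'}-t}\Big|^2\rho(dt)=0.
$$

Then $y=\overline{y'}$, which is impossible for two points of the open lower half-plane.

*Step 2: existence for every $u$.* For $\zeta\in\mathbb H$ we have $|1-tu\zeta|\ge\operatorname{Im}\zeta/|\zeta|$. By dominated convergence, $u^{-2}\mathcal K(u\zeta)$ tends locally uniformly to $\zeta^2/2$ as $u\to0$, and to $\sigma^2\zeta^2/2$ as $u\to\infty$. Hurwitz's theorem gives a solution $z(u)$ for all small and all large $u$, with

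$$
z(u)/u\to\mathrm i\quad(u\to0),\qquad z(u)/u\to\mathrm i/\sigma\quad(u\to\infty). \tag{19}
$$

The set of $u$ admitting a solution is open, by the implicit function theorem. It is also closed in $(0,\infty)$. To see this, let $u_m\to u>0$. By (18), the corresponding solutions have a limit point $y$ with $\operatorname{Re}y\in\mathcal I$. If $y$ were real, (17) and Fatou's lemma would make $\int(y-t)^{-2}\rho(dt)$ finite. But $\rho\ge|t|\,dt$ on $\mathcal I$, so this integral diverges at every $y\in\mathcal I$, including $y=0$. Hence $y$ is nonreal and is a solution.

Thus $z(u)$ is a smooth curve in $\mathbb H$, defined for all $u>0$.

*Step 3: changing the contour.* The Fourier formula for $E|X|=2E[X^+]$, followed by integration by parts, gives

$$
E[X^+]=\frac1\pi\int_0^\infty\frac{1-\operatorname{Re}e^{\mathcal K(\mathrm iv)}}{v^2}\,dv
=\frac1\pi\operatorname{Im}\int_0^{\mathrm i\infty}\frac{\mathcal K'(z)e^{\mathcal K(z)}}z\,dz.
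$$

The last integrand is analytic on $\mathbb H$ and bounded near 0. For large $u$, the segment from $\mathrm iu/\sigma$ to $z(u)$ has length $o(u)$, by (19). On this segment, the locally uniform convergence in Step 2 shows that $\mathcal K'(z)/z$ is bounded and $\operatorname{Re}\mathcal K(z)\le-u^2/4$. Cauchy's theorem therefore allows us to integrate along $z(u)$ instead. By (18),

$$
E[X^+]=\frac1\pi\int_0^\infty\Big|\operatorname{Im}\frac1{z(u)}\Big|\,ue^{-u^2/2}\,du\le\frac1\pi\int_0^\infty e^{-u^2/2}\,du=\frac1{\sqrt{2\pi}}.\qquad∎
$$

**Part (a).** We use the Brascamp–Lieb inequality in the following form [12, 18]. If $e^{-U}$ is a probability density on an open convex set, with $U\in C^2$ and $\nabla^2U\succ0$, then every bounded smooth $g$ satisfies

$$
\mathrm{Var}(g)\le E\big[\nabla g^T(\nabla^2U)^{-1}\nabla g\big]. \tag{20}
$$

Fix the sample, and hence the classifier. Use the coordinates $\Lambda=\Sigma^{-1}$ and $\boldsymbol\eta_i=\Lambda\boldsymbol\mu_i$, which range over an open convex set. The change from $(\boldsymbol\mu_0,\boldsymbol\mu_1)$ to $(\boldsymbol\eta_0,\boldsymbol\eta_1)$ contributes the Jacobian $(\det\Lambda)^{-2}$. The posterior (5) therefore has density $e^{-U}$, where

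$$
U=\sum_i\frac{\nu_i^*}2\boldsymbol\eta_i^T\Lambda^{-1}\boldsymbol\eta_i-\frac{k-4}2\log\det\Lambda+\text{an affine function}.
$$

Let dots denote derivatives along a straight line in these coordinates. Then $\dot{\boldsymbol\mu}_i=\Sigma(\dot{\boldsymbol\eta}_i-\dot\Lambda\boldsymbol\mu_i)$, and differentiating twice gives

$$
\ddot U=\sum_i\nu_i^*A_i+(k-4)A_\Sigma,\qquad A_i=\dot{\boldsymbol\mu}_i^T\Lambda\dot{\boldsymbol\mu}_i,\quad A_\Sigma=\tfrac12\operatorname{tr}[(\Sigma\dot\Lambda)^2].
$$

This is positive in every nonzero direction. The score of class $i$ in the same direction is

$$
X_i=\dot{\boldsymbol\mu}_i^T\Lambda(\mathbf x-\boldsymbol\mu_i)-\tfrac12\big[(\mathbf x-\boldsymbol\mu_i)^T\dot\Lambda(\mathbf x-\boldsymbol\mu_i)-\operatorname{tr}(\Sigma\dot\Lambda)\big].
$$

Under $\mathbf x\sim N(\boldsymbol\mu_i,\Sigma)$, it has mean zero and variance $A_i+A_\Sigma$.

The error $\varepsilon_i$ is the Gaussian probability of a fixed measurable set $\mathcal E_i$. It is therefore smooth in the parameters, with $\dot\varepsilon_i=E[X_i\mathbf 1_{\mathcal E_i}]$. Lemma 7 gives

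$$
|\dot\varepsilon_i|\le E[X_i^+]\le\sqrt{(A_i+A_\Sigma)/(2\pi)}.
$$

Let $(r_0,r_1)$ attain the minimum in (10). By Cauchy–Schwarz,

$$
\dot\varepsilon^2\le\frac1{2\pi}\Big(\sum_i\frac{\alpha_i^2}{r_i}\Big)\sum_ir_i(A_i+A_\Sigma)\le\frac B{2\pi}\ddot U.
$$

The direction was arbitrary, so $\nabla\varepsilon^T(\nabla^2U)^{-1}\nabla\varepsilon\le B/(2\pi)$ everywhere. Now (20) proves the first bound. If $\kappa=\infty$, the same argument applies with $\Lambda$ fixed and the terms in $A_\Sigma$ omitted.

Since $k>n$, the choice $r_i=n_i-2$ is feasible in (10), which proves the second bound. Averaging over $S_n$ gives the unconditional statement.

**Part (b).** The hypothesis on $\kappa$ makes $r_i=\nu_i^*$ feasible, which gives the upper bound. For the lower bound, choose a hyperplane containing both $\mathbf m_0^*$ and $\mathbf m_1^*$. Then $t_0=t_1=0$, so by (6) the two class errors are independent given $S_n$. Apply (13) to each.

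**Part (c).** Only the lower bound remains. Let $\nu_i^*/n\to\bar\nu_i$ and $k/n\to\bar k$, and denote the supremum by $M_n$. Take samples with $\bar{\mathbf x}_i=\mathbf m_i$ and a fixed $\hat C$. Then $\mathbf m_i^*=\mathbf m_i$, and $\Gamma^*$ does not depend on these means. Choose coordinates in which $\Gamma^*=I$.

Fix an integer $q\ge1$ and numbers $b_0,b_1\in[0,1]$. For $p\ge q+2$, put

$$
Y_q(\mathbf x)=\frac1{\sqrt{2q}}\sum_{j=2}^{q+1}(x_j^2-1),\qquad 
\mathcal A_i=\Big\{\mathbf x:\sqrt{1-b_i^2}\,x_1+b_iY_q(\mathbf x)>0\Big\}.
$$

Let $\mathbf m_i$ have coordinate $q+2$ equal to $(-1)^iL$ and all other coordinates zero. On the half-space $(-1)^ix_{q+2}>0$, assign label $1-i$ inside $\mathcal A_i$ and label $i$ outside it.

The posterior law of $(\boldsymbol\mu_0-\mathbf m_0,\boldsymbol\mu_1-\mathbf m_1,\Sigma)$ does not depend on $L$. As $L\to\infty$, the error $\varepsilon_i$ converges boundedly to $\tilde\varepsilon_i$, the probability of $\mathcal A_i$ under $N(\boldsymbol\mu_i-\mathbf m_i,\Sigma)$. Hence

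$$
M_n\ge\mathrm{Var}\Big(\sum_i\alpha_i\tilde\varepsilon_i\Big).
$$

The variables $\tilde\varepsilon_i$ are smooth functions of the parameters of the first $q+1$ coordinates. The inverse of the corresponding block of $\Sigma$ is $\mathrm{Wishart}_{q+1}(k+q,I/k)$ [11, Theorem 3.2.11]. On these coordinates, $\sqrt{\nu_i^*}(\boldsymbol\mu_i-\mathbf m_i)$ and $\sqrt k(\Sigma-I)$ therefore have independent Gaussian limits. The vector limits are standard normal. The matrix limit has independent entries on and above the diagonal, with diagonal variance 2.

For standard normal $\mathbf x$, put $u_{iq}=E[x_1\mathbf 1_{\mathcal A_i}]$ and $v_{iq}=E[Y_q\mathbf 1_{\mathcal A_i}]$. At the limiting parameter, the derivative of $\tilde\varepsilon_i$ in the first mean coordinate is $u_{iq}$. For $2\le j\le q+1$, its derivative in $\Sigma_{jj}$ is

$$
\tfrac12E[(x_j^2-1)\mathbf 1_{\mathcal A_i}]=v_{iq}/\sqrt{2q}.
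$$

Apply the delta method and discard the nonnegative contributions of the other coordinates. Variance is lower semicontinuous under weak convergence, so

$$
\liminf_n nM_n\ge\sum_i\frac{\alpha_i^2u_{iq}^2}{\bar\nu_i}+\frac1{\bar k}\Big(\sum_i\alpha_iv_{iq}\Big)^2.
$$

As $q\to\infty$, the central limit theorem and uniform integrability give $u_{iq}\to\sqrt{(1-b_i^2)/(2\pi)}$ and $v_{iq}\to b_i/\sqrt{2\pi}$. Therefore

$$
\liminf_n2\pi nM_n\ge\sum_i\frac{\alpha_i^2(1-b_i^2)}{\bar\nu_i}+\frac1{\bar k}\Big(\sum_i\alpha_ib_i\Big)^2. \tag{21}
$$

If $\bar\nu_0+\bar\nu_1\le\bar k$, take $b_i=0$ and $\bar r_i=\bar\nu_i$. Otherwise choose $l>0$ so that the numbers $\bar r_i=\min(\bar\nu_i,l\alpha_i)$ sum to $\bar k$, and take $b_i=\bar r_i/(l\alpha_i)$. In this second case, the last term of (21) equals $\bar k/l^2=\sum_i\alpha_i^2b_i^2/\bar r_i$, and $b_i<1$ implies $\bar r_i=\bar\nu_i$.

In both cases the right side of (21) is $\sum_i\alpha_i^2/\bar r_i$. There are feasible points of (10) with $r_i/n\to\bar r_i$, so this sum is at least $\limsup_n nB$. Together with part (a), this proves (c). ∎
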